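# The Inertia of Nyström-Corrected Approximate Factorisation Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate factorisation of a real symmetric positive definite matrix of order $n$ can be corrected by a Nyström approximation of its scaled error. This error is generally indefinite, and we ask whether the corrected preconditioner is still positive definite. For a Gaussian sketch with $k$ columns, where $k$ is at most the rank of the error, we determine the number of negative eigenvalues of the preconditioner to within $O(\log(ek/\delta))$ with probability $1-\delta$. Truncating the core matrix to rank $r$ adds $k-r$ to this uncertainty. The count follows from a law of inertia for Gaussian sketches of arbitrary symmetric matrices, whose error bound depends on neither the dimension nor the spectrum.

We give three applications for bounded oversampling $k-r$, each holding with high probability. If the error is bounded and has an atomless, gap-free limiting spectrum of both signs, there are order $n$ negative eigenvalues when $k/n$ stays strictly between an explicit critical value and $1$. For zero fill incomplete Cholesky applied to the five-point Laplacian on a large grid, the preconditioner is indefinite for every $k\le(1-\epsilon)n$. If the error has norm bounded away from $1$ and eigenvalues $\pm\sigma_j$ with $\sigma_j\asymp j^{-\beta}$, then for large $k\le n/2$ there are order $k^{1-\beta}$ negative eigenvalues when $1/2<\beta<1$, and none when $\beta>1$.

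***Keywords—*** preconditioner, Nyström approximation, inertia, incomplete Cholesky factorisation, eigenvalue rigidity.

## 1 Introduction

We study preconditioners for the linear system
$$Sx=b,$$
where $S$ is a real symmetric positive definite matrix of order $n$. Given an approximate factorisation $QQ^\top\approx S$ with $Q$ invertible, write
$$S=Q(I+\tilde E)Q^\top .$$
The eigenvalues of the scaled error $\tilde E$ exceed $-1$ and usually have both signs. Bock and Andersen [4] consider preconditioners $Q(I+W)Q^\top$ with $\operatorname{rank}W\le r$. They show that the choice closest to $S$ in the Bregman log determinant divergence is a spectral truncation of $\tilde E$, the *BLD truncation*. The resulting preconditioner is always positive definite, but eigenvectors are expensive to compute.

A much cheaper candidate is the Nyström approximation
$$Y\langle\Omega\rangle=Y\Omega(\Omega^\top Y\Omega)^{-1}\Omega^\top Y$$
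of $Y=\tilde E$. Unless stated otherwise, $\Omega$ is an $n\times k$ matrix of independent standard Gaussians, and $1\le r\le k\le\operatorname{rank}\tilde E$. Let $[\![\cdot]\!]_r$ denote the truncated singular value decomposition, and set
$$W_{k,r}=\tilde E\Omega\,[\![\Omega^\top\tilde E\Omega]\!]_r^{+}\,\Omega^\top\tilde E,\qquad P_{k,r}=Q(I+W_{k,r})Q^\top,\qquad P_k=P_{k,k}.$$

The variants with $k=r+60$ and $k=1.5r$ were tested in [4]. In every large example there, both did worse than no correction at all. On `UTEP/Dubcova1`, for instance, the preconditioned conjugate gradient method (PCG) took 94 iterations with incomplete Cholesky alone. With the first variant it took 204 iterations at $r=40$, and had not converged after 350 at $r=120$. The authors put this down to low accuracy and suggest that a higher rank may help.

These results raise a more basic question: *is $P_{k,r}$ positive definite, and if not, how many negative eigenvalues does it have?* We answer it in terms of the following quantities.

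**Definition 1.** The *index* $\operatorname{ind}Y$ of a symmetric matrix $Y$ is its number of negative eigenvalues. Writing $\det(I+sY)=\sum_j e_js^j$, we let $V_k(Y)$ be the number of sign changes in $e_0,\dots,e_k$, with zeros omitted.

Our main result is that, for all $S$ and $Q$ and with probability at least $1-\delta$,
$$\Big|\operatorname{ind}P_{k,r}-\big(V_k(\tilde E)-V_k(\tilde E+\tilde E^2)\big)\Big|\le (k-r)+C\log(ek/\delta),\tag{1}$$
where $C$ is an absolute constant.

Section 2 reduces the question to one about roots of polynomials, and Section 3 contains the central estimate for these roots. In Section 4 we prove (1) and derive an explicit lower bound on the index. Section 5 examines the effect of the rank for errors with a limiting spectrum, for incomplete Cholesky, and for errors with decaying eigenvalues. Section 6 summarises the results and their limitations.

### 1.1 Related work

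Nyström preconditioners are well understood when the sketched matrix is positive semi-definite [5, 9]. For indefinite matrices, Nakatsukasa and Park [17] show that small eigenvalues of the core matrix $\Omega^\top Y\Omega$ can make the error arbitrarily large, and they propose the truncation with $k=1.5r$. Further error bounds for indefinite variants appear in [3, 6, 14]. These works estimate norms, and we know of no earlier estimate of the index. The matrix $I+\tilde E\langle\Omega\rangle$ is a block symmetric rank-one (SR1) update of the identity. That SR1 updates *can* lose definiteness is classical [19].

The limiting spectrum of $\Omega^\top Y\Omega$ for $k$ proportional to $n$ goes back to Marchenko and Pastur [15]. Local laws for indefinite $Y$ are known at regular spectral edges [8], and Wasserstein bounds for random compressions are given in [16]. The reference measure in Section 3 is a rescaled free convolution power [2, 18]. Its connections with repeated differentiation and with corners of random matrices are developed in [11, 12].

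Our proof adapts the method of characteristics of Huang and Landon [13]. They locate the particles of Dyson Brownian motion, for bounded initial data and short times, up to an index shift of order $(\log N)^{3+\epsilon}$. Cheng and Montanari [7] use a related column-by-column martingale for dimension-free estimates of positive definite resolvents. What is new here is an error of order $\log k$ with no assumption on signs, norm, conditioning or spectral regularity. This precision is needed in Section 5.3, where the index is smaller than $\sqrt k$.

## 2 Inertia problem

In this section we express the index of the preconditioner through core matrices, and the index of a core matrix through a polynomial.

**Lemma 1.** *Let $Y$ be symmetric, and let $\Omega$ be any $n\times k$ matrix for which $M=\Omega^\top Y\Omega$ and $M'=\Omega^\top(Y+Y^2)\Omega$ are invertible. Then $I+Y\langle\Omega\rangle$ is invertible and*
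$$\operatorname{ind}(I+Y\langle\Omega\rangle)=\operatorname{ind}M-\operatorname{ind}M'.$$

*Proof.* By block elimination,
$$\begin{bmatrix}I&Y\Omega\\ \Omega^\top Y&-M\end{bmatrix}$$
is congruent both to $\operatorname{diag}(I+Y\langle\Omega\rangle,-M)$ and to $\operatorname{diag}(I,-M')$. Apply Sylvester's law of inertia. ∎

Truncation is handled by two observations. First, $P_k-P_{k,r}$ has rank at most $k-r$, so
$$|\operatorname{ind}P_{k,r}-\operatorname{ind}P_k|\le k-r.\tag{2}$$
Second, $W_{k,r}=\tilde E\langle\Omega\Xi\rangle$, where the columns of $\Xi$ are $r$ dominant eigenvectors of the core matrix. Taking $Y=\tilde E$ in Lemma 1 and noting that $M\preceq M'$, we obtain for every $r$
$$M\succ0\ \text{ or }\ M'\prec0\ \Longrightarrow\ P_{k,r}\succ0,\qquad\qquad M\prec0\prec M'\ \Longrightarrow\ \operatorname{ind}P_{k,r}=r.\tag{3}$$

**Example 1** (Diagonal matrix). Let $\tilde E=\operatorname{diag}(\sigma,-\sigma)$ with $0<\sigma<1$, and let $k=1$. If $\Omega$ has polar angle $\phi$, then $P_1$ is indefinite exactly when $-\sigma<\cos2\phi<0$. This has probability $\arcsin(\sigma)/\pi$.

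We next reveal the columns of $\Omega$ one at a time.

**Definition 2** (Weighted differentiation). Let $p_0=p$ be a real polynomial of degree $d\ge k$ with only real roots. For $0\le j<k$, let $y_{ji}$ be the roots of $p_j$, listed with multiplicity, and put
$$p_{j+1}=p_jf_j,\qquad f_j(s)=\sum_{i=1}^{d-j}\frac{\xi_{ji}}{s-y_{ji}}.$$
In the *deterministic* case all $\xi_{ji}=1$, so that $p_k=p^{(k)}$. In the *random* case the $\xi_{ji}$ are independent $\chi_1^2$ variables, conditionally on the previous steps.

Since $f_j$ maps the upper half-plane $\mathbb C_+$ into the lower half-plane, each $p_j$ has only real roots.

**Lemma 2.** *Let $Y$ be symmetric of rank $d\ge k$. Almost surely $\Omega^\top Y\Omega$ is invertible, and the residual $R=Y-Y\langle\Omega\rangle$ satisfies*
$$\operatorname{ind}(\Omega^\top Y\Omega)=\operatorname{ind}Y-\operatorname{ind}R.$$
*Moreover, $\det(I+sR)$ is a non-zero multiple of $p_k(s)$ for a random weighted differentiation of $p(s)=\det(I+sY)$.*

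*Proof.* Let $\omega_j$ be the columns of $\Omega$. Put $R_0=Y$ and
$$\pi_{j+1}=\omega_{j+1}^\top R_j\omega_{j+1},\qquad R_{j+1}=R_j-\pi_{j+1}^{-1}R_j\omega_{j+1}\omega_{j+1}^\top R_j.$$
If $R_j\neq0$, then $\pi_{j+1}\ne0$ almost surely. The matrix $[I\ \ \omega_{j+1}]^\top R_j[I\ \ \omega_{j+1}]$ is congruent to both $\operatorname{diag}(R_j,0)$ and $\operatorname{diag}(R_{j+1},\pi_{j+1})$. Hence the rank drops by one at each step, and the index drops exactly when $\pi_{j+1}<0$. The $\pi_j$ are the pivots of Gaussian elimination on $\Omega^\top Y\Omega$, and $R_k=R$. This proves the first two claims.

For $p_j(s)=\pi_1\cdots\pi_j\det(I+sR_j)$, the matrix determinant lemma gives
$$\frac{p_{j+1}(s)}{p_j(s)}=\omega_{j+1}^\top R_j(I+sR_j)^{-1}\omega_{j+1}=\sum_i\frac{(v_i^\top\omega_{j+1})^2}{s+1/\vartheta_i},$$
where $(\vartheta_i,v_i)$ are orthonormal eigenpairs of $R_j$ with $\vartheta_i\neq0$. The numerators are conditionally independent $\chi^2_1$ variables. ∎

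Thus $\operatorname{ind}R$ is the number of positive roots of $p_k$. For $y>0$, the eigenvalues of $R$ above $y$ correspond to the roots of $p_k$ in $(-1/y,0)$.

## 3 Roots under weighted differentiation

In this section we show that both kinds of weighted differentiation place their roots according to the same measure. For a finite measure $m$ on $\mathbb R$ and $z\in\mathbb C_+$, write
$$G_m(z)=\int\frac{dm(y)}{z-y},\qquad \Phi_m(z)=\int\arg(z-y)\,dm(y),$$
with $\arg(z-y)\in(0,\pi)$. Arguments in the lower half-plane are taken in $(-\pi,0)$. We identify a polynomial with the counting measure of its roots, so that $G_p=p'/p$.

### 3.1 A reference measure

The following construction is known in free probability [2]. We include a proof for polynomials.

**Lemma 3.** *Let $p$ be real-rooted of degree $d>k$. For each $z\in\mathbb C_+$, the equation*
$$s-k/G_p(s)=z\tag{4}$$
*has exactly one solution $s(z)\in\mathbb C_+$. There is a positive measure $\nu$ of mass $d-k$ such that*
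$$G_\nu(z)=G_p(s(z)),\qquad \Phi_\nu(z)=\Phi_p(s(z))+k\arg G_\nu(z).\tag{5}$$
*Every atom of $\nu$ is a root of $p$.*

*Proof.* Write $G_p=q_1/q_0$ in lowest terms, with $q_0$ monic. Then (4) reads
$$(s-z)q_1(s)-kq_0(s)=0.\tag{6}$$
The polynomial in (6) has leading coefficient $d-k$ and no real root. Its number of roots in $\mathbb C_+$ is therefore independent of $z$.

As $z=i\eta\to i\infty$, one root is asymptotic to $zd/(d-k)$ and the others stay bounded. A bounded root has $\operatorname{Im}G_p(s)=\operatorname{Im}\big(k/(s-z)\big)>0$, so it lies in the lower half-plane. Hence $s(z)$ is unique, simple and analytic in $z$.

The function $G_p(s(z))$ maps $\mathbb C_+$ into the lower half-plane, and $i\eta\,G_p(s(i\eta))\to d-k$. By the Nevanlinna representation it equals $G_\nu$ for a measure $\nu$ of mass $d-k$. Differentiating (4) gives $(1+kG_p'/G_p^2)s'=1$, so $\log p(s(z))+k\log G_p(s(z))$ has derivative $G_\nu(z)$. The two sides of the second identity in (5) thus differ by a constant, and both tend to $(d-k)\pi/2$ as $z=i\eta\to i\infty$.

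Finally, at an atom $x$ we have $|G_\nu(x+i\eta)|\to\infty$ as $\eta\to0$. Then $s(x+i\eta)\to x$ by (4), so $x$ is a pole of $G_p$. ∎

A count of roots can be read off from a single complex point.

**Lemma 4.** *For a finite positive measure $m$ and $z=x+i\eta\in\mathbb C_+$,*
$$\big|\pi\, m((x,\infty))-\Phi_m(z)+\eta\operatorname{Re}G_m(z)\big|\le\tfrac\pi2\,\eta\,|\operatorname{Im}G_m(z)|.$$

*Proof.* If $\phi=\arg(z-y)$, then $\eta/(z-y)=e^{-i\phi}\sin\phi$, and $y>x$ exactly when $\phi>\pi/2$. By the symmetry $\phi\mapsto\pi-\phi$, it suffices to show that
$$0\le\phi-\sin\phi\cos\phi\le\tfrac\pi2\sin^2\phi\qquad(0\le\phi\le\pi/2).$$
The first inequality is clear. In the second, the right side minus the left vanishes at both endpoints. Its derivative $\sin\phi\,(\pi\cos\phi-2\sin\phi)$ is first positive and then negative. ∎

### 3.2 Rigidity

The weights in Definition 2 satisfy
$$\mathbb E\,e^{\lambda(\xi_{ji}-1)}\le e^{2\lambda^2}\qquad(|\lambda|\le1/4).\tag{7}$$
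We call a quantity *predictable* at step $j$ if it is determined by the previous steps.

**Lemma 5.** *Let $U_0=0$ and $U_{j+1}=\rho_jU_j+\sum_ic_{ji}(\xi_{ji}-1)$, with predictable complex coefficients. Suppose that $|\rho_j|\le1$, $|c_{ji}|\le1/4$ and $\sum_i|c_{ji}|^2\le\Sigma_j$, where the $\Sigma_j$ are deterministic. Then*
$$\mathbb P(|U_j|\ge y)\le3\exp\Big(2\sum_{l<j}\Sigma_l-y/2\Big).$$

*Proof.* The function $\Psi(U)=\frac1{2\pi}\int_0^{2\pi}\exp\operatorname{Re}(e^{i\phi}U)\,d\phi$ is an increasing function of $|U|$, and $\Psi(U)\ge e^{|U|/2}/3$. By (7), the conditional mean of $\Psi(U_{j+1})$ is at most $e^{2\Sigma_j}\Psi(\rho_jU_j)\le e^{2\Sigma_j}\Psi(U_j)$. Apply Markov's inequality. ∎

We can now prove the central estimate.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $p_k$ come from a deterministic or random weighted differentiation of a real-rooted polynomial $p$ of degree $d>k$. Let $\nu$ be as in Lemma 3, and let $N(x)$ be the number of roots of $p_k$ in $(x,\infty)$. For every $x\in\mathbb R$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
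$$|N(x)-\nu((x,\infty))|\le C\log(ek/\delta).$$

*Proof.* Put $u=\log(ek/\delta)$, $K=C_1u$ and $L=C_2K$, where $C_1,C_2\ge100$ are chosen below. The constants implied by $O(\cdot)$ are absolute and independent of $C_1,C_2$. Both counting functions are right-continuous in $x$, so by Fatou's lemma we may assume $p(x)\ne0$. We may also assume $d-k>L$, since otherwise there is nothing to prove.

*Step 1: a straight path.* The function $\eta\mapsto\eta|\operatorname{Im}G_\nu(x+i\eta)|$ increases continuously from $\nu(\{x\})=0$ to $d-k$. Choose $z=x+i\eta$ at which it equals $L$, and put $g=G_\nu(z)$. After rescaling the variable, we may assume $\operatorname{Im}g=-1$ and $\operatorname{Im}z=L$. Define
$$h=1/|g|\le1,\qquad s_j=s(z)-j/g,\qquad \eta_j=\operatorname{Im}s_j=L+(k-j)h^2,\qquad v_j=h^2/\eta_j .$$
Then $s_k=z$ by (4), and
$$\sum_{j<k}v_j\le1+\log k\le u,\qquad \sum_{j<k}\frac{v_j}{\eta_j}\le\frac1L.\tag{8}$$

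Write $G_j=G_{p_j}$ and $\Delta_j=G_j(s_j)-g$, so that $\Delta_0=0$. Let $j_*$ be the first $j\le k$ with $|\Delta_j|>K/\eta_j$, or $\infty$ if there is none. For $j<\min(j_*,k)$,
$$\sum_i|s_j-y_{ji}|^{-2}=\frac{|\operatorname{Im}G_j(s_j)|}{\eta_j}\le\frac{1+K/\eta_j}{\eta_j}.$$
For $s$ on the segment $[s_j,s_{j+1}]$ we have $|s-y_{ji}|\ge(1-1/\eta_j)|s_j-y_{ji}|$. Hence
$$\sum_i|s-y_{ji}|^{-2}\le\frac{1+2K/\eta_j}{\eta_j}\le\frac2{\eta_j},\qquad |s-y_{ji}|\ge\frac{\eta_j}2 .\tag{9}$$
In particular, $G_j'=O(1/\eta_j)$ and $G_j''=O(1/\eta_j^2)$ on this segment.

*Step 2: the fluctuations.* For $j<\min(j_*,k)$ define
$$A_j=(f_j-G_j)(s_{j+1}),\qquad B_j=(f_j'-G_j')(s_{j+1}),\qquad a_j=-G_j'(s_{j+1})/g^2 .$$
Set all three to zero for $j\ge j_*$, and put $Z_j=\eta_j^{1/2}|A_j|+\eta_j^{3/2}|B_j|$.

By (9), both $\eta_j^{1/2}A_j$ and $\eta_j^{3/2}B_j$ have the form $\sum_ic_i(\xi_{ji}-1)$, with predictable $c_i$ such that $\sum|c_i|^2\le8$ and $|c_i|\le4\eta_j^{-1/2}$. By (7) and Chernoff's bound, conditionally on the past,
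$$\mathbb P(Z_j>y)\le8e^{-cy^2}\qquad(0\le y\le\sqrt{\eta_j})$$
for an absolute $c>0$. It follows that $\exp(c'\min(Z_j^2,\eta_j))$ has conditional mean at most $2$ for an absolute $c'>0$. Since $v_j\le1$, Jensen's inequality and (8) give
$$\mathbb E\exp\Big(c'\sum_jv_j\min(Z_j^2,\eta_j)\Big)\le2^u .$$
A union bound and Markov's inequality show that, if $C_1$ is large, then with probability at least $1-\delta/2$
$$Z_j\le\sqrt{\eta_j}/4\ \text{ for all }j,\qquad\sum_jv_jZ_j^2=O(u).\tag{10}$$

Next let $w_j=\eta_je^{-2K/\eta_j}$, which lies in $[\eta_j/2,\eta_j]$. By (9),
$$w_j/w_{j+1}\ge(1+v_j)(1+2Kv_j/\eta_j)\ge1+|a_j|,$$
so $\rho_j=(1+a_j)w_{j+1}/w_j$ has modulus at most $1$. Define $U_0=0$ and
$$U_{j+1}=\rho_jU_j+w_{j+1}(a_jA_j+B_j/g).$$
The coefficient of $\xi_{ji}-1$ in this recurrence has modulus at most $4h/|s_{j+1}-y_{ji}|$. Lemma 5 therefore applies with $\Sigma_j=32v_j$. It also applies, with $\rho_j=1$, to the partial sums of $A_j/g$. Thus, with probability at least $1-\delta/2$,
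$$\max_{j\le k}|U_j|=O(u),\qquad\Big|\sum_{j<k}A_j/g\Big|=O(u).\tag{11}$$

From now on we assume (10) and (11). The quantities $\mathcal E_j=v_j(1+Z_j^2+K^2/\eta_j)$ then satisfy
$$\sum_{j<k}\mathcal E_j=O(u+K^2/L).$$

*Step 3: the path is never abandoned.* Fix $j<\min(j_*,k)$. Taylor's theorem gives
$$F_j:=G_j(s_{j+1})-G_j(s_j)=-G_j'(s_{j+1})/g+O(h^2/\eta_j^2),\qquad |F_j|\le2h/\eta_j .$$
The deviation $D_j=f_j(s_{j+1})-g=\Delta_j+A_j+F_j$ obeys
$$|D_j|\le2K/\eta_j+Z_j/\sqrt{\eta_j}\le1/2,\qquad h^2|D_j|^2=O(\mathcal E_j).$$
Since $G_{j+1}=G_j+f_j'/f_j$, we have
$$\begin{aligned}
\Delta_{j+1}&=\Delta_j+F_j+\frac{G_j'(s_{j+1})+B_j}{g+D_j}\\
&=\Delta_j+a_jD_j+\frac{B_j}g+O\Big(\frac{h^2}{\eta_j^2}+\frac{h^2|D_j|^2}{\eta_j}+h^2|B_j||D_j|\Big)\\
&=(1+a_j)\Delta_j+a_jA_j+\frac{B_j}g+O(\mathcal E_j/\eta_j).
\end{aligned}$$
The last line uses $a_jF_j=O(v_j/\eta_j)$ and $2h^2|B_j||D_j|\le(v_jZ_j^2+h^2|D_j|^2)/\eta_j$.

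Multiplying by $w_{j+1}$ gives
$$w_{j+1}\Delta_{j+1}-U_{j+1}=\rho_j(w_j\Delta_j-U_j)+O(\mathcal E_j).$$
Consequently, for all $j\le\min(j_*,k)$,
$$\eta_j|\Delta_j|=O(u+K^2/L)=O\big(K(C_1^{-1}+C_2^{-1})\big).$$
We fix $C_1$ and $C_2$ so large that the right side is at most $K$. Then $j_*=\infty$, and in particular
$$L\,|G_{p_k}(z)-G_\nu(z)|\le K.\tag{12}$$

*Step 4: the arguments.* On $\mathbb C_+$ we have $\Phi_{p_{j+1}}=\Phi_{p_j}+\arg f_j$. Indeed, the two sides are continuous, agree modulo $2\pi$, and have the same limit at $i\infty$. Integrating $G_j$ along $[s_j,s_{j+1}]$ gives
$$\Phi_{p_j}(s_{j+1})-\Phi_{p_j}(s_j)=-\operatorname{Im}(\Delta_j/g)+O(v_j).$$
Since $\operatorname{Im}g=-1$ and $|D_j|\le1/2$,
$$\arg f_j(s_{j+1})=\arg g+\operatorname{Im}(D_j/g)+O(h^2|D_j|^2).$$
When these two identities are added, the terms in $\Delta_j$ cancel:
$$\Phi_{p_{j+1}}(s_{j+1})-\Phi_{p_j}(s_j)=\arg g+\operatorname{Im}(A_j/g)+O(\mathcal E_j).$$
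Summing over $j$ and using (5) and (11), we obtain $\Phi_{p_k}(z)=\Phi_\nu(z)+O(L)$.

Finally, apply Lemma 4 at $z$ to both $p_k$ and $\nu$. Together with (12) and $\operatorname{Im}z\,|\operatorname{Im}G_\nu(z)|=L$, this gives $N(x)-\nu((x,\infty))=O(L)$. ∎

## 4 The index of the corrected preconditioner

Theorem 1 yields a law of inertia for Gaussian sketches.

**Theorem 2.** *Let $Y$ be any real symmetric matrix of rank at least $k$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$|\operatorname{ind}(\Omega^\top Y\Omega)-V_k(Y)|\le C\log(ek/\delta),$$
*where $C$ is an absolute constant.*

*Proof.* Let $p(s)=\det(I+sY)$ have degree $d$. Descartes' rule of signs is exact for real-rooted polynomials, so $\operatorname{ind}Y=V_d(Y)$. This settles the case $k=d$.

For $k<d$, let $N'$ be the number of positive roots of $p^{(k)}$. It equals the number of sign changes in $e_k,\dots,e_d$. Hence $\operatorname{ind}Y-N'$ is $V_k(Y)$ or $V_k(Y)+1$, the latter being possible only if $e_k=0$. By Lemma 2, $\operatorname{ind}(\Omega^\top Y\Omega)=\operatorname{ind}Y-N(0)$ for a random weighted differentiation of $p$. By Theorem 1, both $N(0)$ and $N'$ are within $C\log(ek/\delta)$ of $\nu((0,\infty))$. ∎

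**Theorem 3.** *For every real $S\succ0$, invertible real $Q$, $1\le r\le k\le\operatorname{rank}\tilde E$ and $\delta\in(0,1)$, the estimate (1) holds with probability at least $1-\delta$.*

*Proof.* Since $I+\tilde E\succ0$, the matrices $\tilde E$ and $\tilde E+\tilde E^2$ have the same rank. Apply Theorem 2 to each, and use Lemma 1 and (2). ∎

**Remark 1.** The error in Theorem 2 must grow with $k$. For $Y=\operatorname{diag}(I_m,-I_m)$ and $m\to\infty$, the rescaled core matrix tends to the Gaussian orthogonal ensemble. The index of that ensemble fluctuates on the scale $\sqrt{\log k}$ [20].

### 4.1 An explicit lower bound

Sign changes are awkward to estimate directly, so we turn to a scalar equation. For a symmetric $Y$ with eigenvalues $\vartheta_i$ and rank greater than $k$, consider
$$\sum_it_i=k,\qquad t_i=\frac{\vartheta_i}{\vartheta_i+\mu}.\tag{13}$$
For $Y\succeq0$, its positive solution is the familiar effective ridge parameter [7]. Loss of definiteness is caused by non-real solutions.

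**Definition 3.** Let $0<a\le1$. A solution $\mu\ne0$ of (13) is *$a$-regular* if $|\operatorname{Im}\mu|\ge a|\mu|$ and $\sum_i(\operatorname{Im}t_i)^2\ge ak$.

**Lemma 6.** *Let $\nu$ be the measure of Lemma 3 for $p(s)=\det(I+sY)$.*

1. *Equation (13) has a solution $\mu\ne0$ with $\sum_i|t_i|^2\le k$.*
2. *If (13) has an $a$-regular solution $\mu$, then on $[-c/|\mu|,c/|\mu|]$ the measure $\nu$ has a density between $ck|\mu|$ and $k|\mu|$. Here $c>0$ depends only on $a$.*

*Proof.* Let $y_i$ be the roots of $p$. For $s=1/\mu$, the non-zero $t_i$ are the numbers $s/(s-y_i)$, and (13) reads $sG_p(s)=k$.

For the first claim, $s(i\eta)$ stays bounded as $\eta\to0$ by (6). A limit point $s_*$ satisfies $s_*q_1(s_*)=kq_0(s_*)$. As $q_0(0)\neq0$ and $q_0,q_1$ are coprime, $s_*$ is neither zero nor a root of $p$. Taking imaginary parts in (4) gives $k\sum_i|s-y_i|^{-2}<|G_p(s)|^2$ at $s=s(i\eta)$. In the limit this is the stated inequality for $\mu=1/s_*$.

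For the second claim, conjugate and rescale so that $s_*=1/\mu$ has $|s_*|=1$ and $\operatorname{Im}s_*\ge a$. The imaginary part of $G_p(s_*)=k/s_*$ gives $\sum|t_i|^2=\sum|s_*-y_i|^{-2}=k$. On the disc $\mathcal D=\{|s-s_*|\le a/8\}$ we therefore have $|G_p'|\le2k$, and hence
$$-\operatorname{Im}G_p\ge ak/2,\qquad k/2\le|G_p|\le2k .$$
The function $\psi(s)=s-k/G_p(s)$ is bounded by $4$ on $\mathcal D$ and vanishes at $s_*$. Moreover,
$$\operatorname{Re}\psi'(s_*)=1-\frac1k\operatorname{Re}\sum_it_i^2=\frac2k\sum_i(\operatorname{Im}t_i)^2\ge2a.$$
By Cauchy's estimates and Rouché's theorem, $\psi(\mathcal D)$ contains a disc about $0$ whose radius depends only on $a$. For $z\in\mathbb C_+$ in that disc, uniqueness gives $s(z)\in\mathcal D$. Thus $ak/2\le-\operatorname{Im}G_\nu(z)\le2k$, and Stieltjes inversion completes the proof. ∎

**Proposition 1.** *Let $k<\operatorname{rank}\tilde E$ and $\|\tilde E\|_2\le\Lambda$ with $\Lambda\ge1$. Suppose that for some $t\in[0,1]$, equation (13) for $Y=\tilde E+t\tilde E^2$ has an $a$-regular solution $\mu$. Then with probability at least $1-\delta$,*
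$$\operatorname{ind}P_k\ge c\,k\min(1,|\mu|)-C\log(ek/\delta),$$
*where $c>0$ depends only on $a$ and $\Lambda$, and $C$ is absolute.*

*Proof.* Put $\epsilon=1/(8\Lambda^2)$, so that $\epsilon Y^2\preceq\tilde E^2/2$ and $\epsilon\|Y\|_2\le1/4$. If $t\le1/2$, then
$$\tilde E\preceq Y\preceq Y+\epsilon Y^2\preceq\tilde E+\tilde E^2 .$$
The index is order-reversing, so Lemma 1 gives $\operatorname{ind}P_k\ge\operatorname{ind}(I+\epsilon Y\langle\Omega\rangle)$.

If $t>1/2$, the chain $\tilde E\preceq Y-\epsilon Y^2\preceq Y\preceq\tilde E+\tilde E^2$ gives the same inequality with $-Y$ in place of $Y$. Since $-\mu$ is $a$-regular for $-Y$, it suffices to treat the first case.

With $R=Y-Y\langle\Omega\rangle$ we have $I+\epsilon Y\langle\Omega\rangle\preceq2I-\epsilon R$. So $\operatorname{ind}P_k$ is at least the number of eigenvalues of $R$ above $2/\epsilon$, which is the number of roots of $p_k$ in $(-\epsilon/2,0)$. Apply Theorem 1 at both endpoints, and then Lemma 6. ∎

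## 5 The effect of increasing the rank

In this section we apply these results to three families of problems.

### 5.1 A critical rank

Consider a sequence of problems with $n\to\infty$ that satisfies the following hypothesis.

**(H)** The norms $\|\tilde E\|_2$ are bounded. The empirical eigenvalue distributions of $\tilde E$ converge weakly to an atomless probability measure $\rho$ with support $J=[\theta_-,\theta_+]$, where $\theta_-<0<\theta_+$. For every $y\in J$,
$$\int(\theta-y)^{-2}\,d\rho(\theta)=\infty .$$

The last condition is the sense in which the spectrum is gap-free. Put $m_j=\int\theta^j\,d\rho$. For a continuous function $f$ on $J$, define
$$\mathcal A(f)=\sup\Big\{\int\frac{sf}{1+sf}\,d\rho:\ s\ge0,\ 1+sf>0\text{ on }J\Big\},$$
and set
$$\alpha_*=\max\{\mathcal A(\theta),\ \mathcal A(-\theta-\theta^2)\}.$$
Since $\mathcal A(f)\le\rho(\{f>0\})$, we have $\alpha_*<1$. The inequality $sf/(1+sf)\le sf$ and an expansion at $s=0$ show that $\mathcal A(f)=0$ exactly when $\int f\,d\rho\le0$. Therefore
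$$\alpha_*=0\iff m_1\le0\le m_1+m_2 .$$
This includes all errors with zero trace, such as those of block Jacobi factors.

**Theorem 4.** *Assume (H) and fix $\epsilon>0$. There are $c>0$, and $c_0>0$ independent of $\epsilon$, such that for all large $n$ and any given $1\le r\le k$, each of the following holds with probability at least $1-e^{-cn}$.*

1. *If $(\alpha_*+\epsilon)n\le k\le(1-\epsilon)n$, then $\operatorname{ind}P_{k,r}\ge cn-(k-r)$.*
2. *If $k\le(\alpha_*-\epsilon)n$, and the extreme eigenvalues of $\tilde E$ converge to $\theta_\pm$, then $P_{k,r}\succ0$.*
3. *If $m_1<0<m_1+m_2$ and $k\le c_0n$, then $\operatorname{ind}P_{k,r}=r$.*

*Proof.* As $\rho$ has no atoms, $\operatorname{rank}\tilde E=n-o(n)$.

For the first claim, take $t=0$ if $m_1\ge0$, take $t=1$ if $m_1+m_2\le0$, and take $t=-m_1/m_2$ otherwise. In each case $f(\theta)=\theta+t\theta^2$ satisfies $\mathcal A(\pm f)\le\alpha_*$. Let $\mu$ be given by Lemma 6(1) for $Y=f(\tilde E)$. We show that, for some $a>0$, this $\mu$ is $a$-regular and $|\mu|\ge a$ for all large $n$ and all $k$ in the stated range. Proposition 1 with $\delta=e^{-c'n}$ and small $c'$, together with (2), then gives the claim.

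It suffices to consider subsequences along which $k/n\to\alpha\in(\alpha_*,1)$ and $\mu\to\mu_\infty\in\mathbb C\cup\{\infty\}$. If $\mu_\infty=\infty$, then $t_i\to0$ uniformly, which contradicts (13). So $\mu_\infty$ is finite.

For any $\epsilon'>0$ we have $|t_i|^2\ge\vartheta_i^2/(|\vartheta_i+\mu|^2+\epsilon')$. Letting $n\to\infty$ and then $\epsilon'\to0$ in $\sum|t_i|^2\le k$ gives
$$\int\frac{f^2}{|f+\mu_\infty|^2}\,d\rho\le\alpha<1 .$$
This excludes $\mu_\infty=0$. It also excludes $-\mu_\infty=f(y)\neq0$ with $y\in J$, because $f$ is Lipschitz and the integral would then diverge by (H).

Thus $f+\mu_\infty$ is bounded away from zero on a neighbourhood of $J$. Only $o(n)$ eigenvalues of $\tilde E$ lie outside this neighbourhood. By the Cauchy–Schwarz inequality they contribute $o(n)$ to $\sum t_i$. Hence
$$\int \frac{f}{f+\mu_\infty}\,d\rho=\alpha .$$
If $\mu_\infty$ were real, then $1+f/\mu_\infty$ would be positive on $J$, since it has no zero there and equals $1$ at $0$. This would give $\alpha\le\max\mathcal A(\pm f)\le\alpha_*$, a contradiction. So $\mu_\infty$ is not real. Then $\frac1n\sum(\operatorname{Im}t_i)^2$ has a positive limit, as required.

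For the other claims we use Gordon's inequality [10]. For an $m\times n$ standard Gaussian matrix $\Gamma$, a standard Gaussian vector $\omega$, and a closed non-empty subset $\mathcal K$ of the unit sphere, it gives
$$\mathbb E\min_{x\in\mathcal K}\|\Gamma x\|\ge\sqrt{m-1}-\mathbb E\max_{x\in\mathcal K}\omega^\top x.$$
Suppose that $s>0$, $I+sY\succ0$ and $T=\operatorname{trace}\big(sY(I+sY)^{-1}\big)>k+1$. Let $\mathcal K$ consist of the unit vectors with $x^\top Yx\le0$; if there are none, $Y\succ0$ and (14) below is trivial. On $\mathcal K$ we have $x^\top(I+sY)x\le1$, so
$$\mathbb E\max_{x\in\mathcal K}\omega^\top x\le\big(\operatorname{trace}(I+sY)^{-1}\big)^{1/2}=\sqrt{n-T}.$$
For $m=n-k$, the kernel of $\Gamma$ is distributed as the range of $\Omega$. Gaussian concentration therefore yields
$$\mathbb P(\Omega^\top Y\Omega\not\succ0)\le\exp\big(-(T-k-1)^2/(8n)\big).\tag{14}$$

For the second claim, apply (14) to whichever of $\tilde E$ and $-\tilde E-\tilde E^2$ attains $\alpha_*$, with $s$ within $\epsilon/2$ of attaining the supremum. Convergence of the extreme eigenvalues ensures that $I+sY\succ0$ for large $n$ and that $T/n$ tends to the corresponding integral. For the third claim, apply (14) to both $-\tilde E$ and $\tilde E+\tilde E^2$, with a small fixed $s$. In both cases (3) completes the proof. ∎

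Thus, under (H), with bounded oversampling and no outlying eigenvalues, it is the ranks *below* the critical value that preserve definiteness.

### 5.2 Incomplete Cholesky for the five-point Laplacian

For the standard model problem the critical value is zero.

**Corollary 1.** *Let $S$ be the five-point Dirichlet Laplacian on an $N\times N$ grid in the natural ordering, let $n=N^2$, and let $Q$ be its zero fill incomplete Cholesky factor. Fix $\epsilon>0$. There are $c_0,c>0$ such that for all large $N$ and any given $1\le r\le k\le(1-\epsilon)n$, with probability at least $1-e^{-cn}$,*
$$\operatorname{ind}P_{k,r}=r\quad\text{if }k\le c_0n,\qquad\quad \operatorname{ind}P_{k,r}\ge cn-(k-r)\quad\text{if }k>c_0n .$$

*Proof.* Write $S=4I-L-L^\top$ with $L$ strictly lower triangular, so that $\|L\|_2\le2$. Then $Q=(D-L)D^{-1/2}$. The entry of the diagonal matrix $D$ at the grid point $(i,j)$ is
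$$D_{i,j}=4-1/D_{i-1,j}-1/D_{i,j-1},$$
with terms outside the grid omitted. For $D_*=2+\sqrt2$, induction gives
$$D_*\le D_{i,j}\le4,\qquad D_{i,j}-D_*\le(2/D_*^2)^{\min(i,j)-1}.$$
Hence $\|Q^{-1}\|_2\le2/(D_*-2)$, and $\|\tilde E\|_2$ is bounded.

Now replace $D$ by $D_*I$ and $L$ by its periodic version. All matrices involved and the inverses of the factors stay bounded, so $\tilde E$ changes by $O(\sqrt N)$ in the Frobenius norm. By the Hoffman–Wielandt inequality, the limiting spectrum is unaffected. The periodic matrices are diagonalised by the Fourier transform. Using $D_*+2/D_*=4$, we find that $\rho$ is the distribution of
$$\theta=-\frac{\zeta}{|D_*-e^{i\phi_1}-e^{i\phi_2}|^2},\qquad\zeta=2\cos(\phi_1-\phi_2),$$
where $(\phi_1,\phi_2)$ is uniform on the torus.

This function is real analytic and takes both signs. So $\rho$ is atomless, and its support is an interval with $0$ in its interior. The integral in (H) diverges because $\theta$ is Lipschitz and $|\phi|^{-2}$ is not locally integrable in two dimensions.

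Given $\zeta$, the number $e^{i\phi_1}+e^{i\phi_2}$ has squared modulus $2+\zeta$ and uniform phase. The Poisson integral gives $\mathbb E[\theta\mid\zeta]=-\zeta/(\kappa-\zeta)$, where $\kappa=D_*^2-2>2$. By the symmetry of $\zeta$ and Jensen's inequality,
$$m_1=-\mathbb E\frac{\zeta^2}{\kappa^2-\zeta^2}<0,\qquad m_2\ge\mathbb E\frac{\zeta^2}{(\kappa-\zeta)^2}=\mathbb E\frac{\zeta^2(\kappa^2+\zeta^2)}{(\kappa^2-\zeta^2)^2}>-m_1 .$$
Thus $\alpha_*=0$, and parts 1 and 3 of Theorem 4 apply, with $\min(\epsilon,c_0)$ in place of $\epsilon$. ∎

For $k\le c_0n$ this covers both variants used in [4]: each of the $r$ correction vectors contributes a negative eigenvalue. With bounded oversampling, no sketch size up to $(1-\epsilon)n$ restores definiteness.

### 5.3 Errors with decaying eigenvalues

The incomplete Cholesky error above is far from low-rank. We now show that decay alone does not remove the problem.

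Suppose that $n=2m$ and that the eigenvalues of $\tilde E$ are
$$\pm\sigma_1,\dots,\pm\sigma_m,\qquad b_1j^{-\beta}\le\sigma_j\le b_2j^{-\beta},\qquad0<b_1\le b_2<1,\quad\beta>1/2 .\tag{15}$$
Eigenvalues come in such opposite pairs whenever $Q$ is a block Jacobi factor with two blocks. Under (15), the rank $r$ BLD truncation has divergence $O(\sum_{j>r/2}\sigma_j^2)=O(r^{1-2\beta})$, which tends to zero. The Nyström correction requires faster decay.

**Theorem 5.** *Assume (15) and fix an integer $\ell\ge0$. There are $c,C,k_0>0$, depending only on $b_1,b_2,\beta,\ell$, such that the following hold for $k_0\le k\le m$ and $k-\ell\le r\le k$.*

1. *If $\beta<1$, then $ck^{1-\beta}\le\operatorname{ind}P_{k,r}\le Ck^{1-\beta}$ with probability at least $1-\exp(-ck^{1-\beta})$.*
2. *If $\beta>1$, then $P_{k,r}\succ0$ with probability at least $1-Ck^{1-\beta}$.*

*Proof.* *Part 1.* For $Y=\tilde E$ and $\mu=iy$ with $y>0$, equation (13) becomes
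$$\sum_{j=1}^m\frac{2\sigma_j^2}{\sigma_j^2+y^2}=k.$$
The left side decreases in $y$. It is at least $k$ at $y=b_1k^{-\beta}$, and it is $O(y^{-1/\beta})$ by comparison with an integral. So there is a solution $y\asymp k^{-\beta}$. For $k/2\le j\le k$, the numbers $|\operatorname{Im}t_i|=\sigma_jy/(\sigma_j^2+y^2)$ are bounded below. Hence $\mu$ is $a$-regular with $a$ independent of $k$ and $m$.

The lower bound follows from Proposition 1 and (2), with $\delta=\exp(-c'k^{1-\beta})$ and $c'$ small. For the upper bound, let $R=\tilde E-W_{k,k}$. Since $I+W_{k,k}\succeq(1-b_2)I-R$, the index of $P_k$ is at most the number of roots of $p_k$ in $(-1/(1-b_2),0)$. For large $k$, Lemma 6(2) covers this interval and gives it $\nu$-measure $O(k^{1-\beta})$. Now apply Theorem 1 and (2).

*Part 2.* A crude bound on $\|\tilde E-W_{k,r}\|_2$ suffices, and we obtain it by a projector argument as in [17]. Let $q=\lfloor k/2\rfloor$, which is at most $r$ for large $k$. Let $V$ contain $q$ dominant eigenvectors of $\tilde E$, and put $E_2=\tilde E-[\![\tilde E]\!]_q$. By (15),
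$$\tau:=|\operatorname{trace}E_2|+\sqrt k\,\|E_2\|_F+k\|E_2\|_2=O(k^{1-\beta}).$$
Define
$$M=\Omega^\top\tilde E\Omega,\qquad B=(V^\top\Omega)^+V^\top,\qquad Z=\tilde E\Omega M^{-1}.$$

We use three standard Gaussian estimates [21]: the bound on the least singular value of a rectangular Gaussian matrix, Chevet's inequality, and the Hanson–Wright inequality on a net. With probability $1-O(e^{-ck})$ they give, respectively,
$$\|B\|_2=O(k^{-1/2}),\qquad\|E_2\Omega\|_2=O(\tau k^{-1/2}),\qquad\|\Omega^\top E_2\Omega\|_2=O(\tau).$$
Since $V^\top(I-\Omega B)=0$, the matrix
$$H=\Omega^\top\tilde E-MB=\Omega^\top E_2(I-\Omega B)$$
has norm $O(\tau k^{-1/2})$. Let $\Pi$ project onto the eigenvectors of $M$ discarded by the truncation. As $M-\Omega^\top E_2\Omega$ has rank at most $r$, we have $\|\Pi M\|_2=O(\tau)$. Using $(\tilde E-W_{k,k})\Omega=0$, we obtain
$$\tilde E-W_{k,r}=E_2(I-\Omega B)-ZH+Z\Pi(H+MB),$$
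and therefore
$$\|\tilde E-W_{k,r}\|_2=O\big(\tau(1+k^{-1/2}\|Z\|_2)\big).\tag{16}$$

In the notation of Lemma 2, the last column of $Z$ is $R_{k-1}\omega_k/(\omega_k^\top R_{k-1}\omega_k)$. A lemma of Aizenman et al. [1] states that
$$\mathbb P\big(\|R\omega\|\ge y\,|\omega^\top R\omega|\big)\le C/y\qquad(y\ge1)$$
for every non-zero symmetric $R$ and standard Gaussian $\omega$, with $C$ absolute. By rotational invariance of $\Omega$, the same tail bound holds for $\|Zv\|$, where $v$ is an independent uniform unit vector. Given $Z$, we have $\|Zv\|\ge\|Z\|_2/(2\sqrt k)$ with probability bounded below by an absolute constant. Hence $\mathbb P(\|Z\|_2>y\sqrt k)=O(1/y)$.

By (16), $\|\tilde E-W_{k,r}\|_2<1-b_2$ with probability $1-O(\tau+e^{-ck})$. Since $I+\tilde E\succeq(1-b_2)I$, this implies $P_{k,r}\succ0$. ∎

## 6 Summary & outlook

We have determined the number of negative eigenvalues of a Nyström-corrected approximate factorisation, up to a logarithmic error and the amount of oversampling. The underlying law of inertia holds for every real symmetric matrix. With bounded oversampling, it shows that the correction destroys definiteness for incomplete Cholesky on the model problem at all sketch sizes up to $(1-\epsilon)n$. The same happens for some decaying errors that the BLD truncation approximates well.

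This is a mechanism consistent with the experiments in [4], although we have not rerun them, and our results concern definiteness rather than PCG iteration counts. By (3), definiteness can always be secured by scaling $Q$ so that $\tilde E$ is semi-definite. The price is that a multiple of the identity enters the error, which may then be far from low-rank.

Several questions remain open. When the oversampling is proportional to $r$, the term $k-r$ in (1) can hide the whole index. In that case our results give the exact index only at the ranks covered by parts 2 and 3 of Theorem 4. We have also not treated the borderline decay $\beta=1$. Finally, for fixed $\delta$, the best possible error in Theorem 2 lies between $\sqrt{\log k}$ and $\log k$, and we do not know its order.
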